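# Graph-based Semi-supervised Learning: Sharp Error Bounds for Pointwise Smoothness without Repeated Labels

Claude

*Autonomous unpublished manuscript*

Fang et al. (2014, Proposition 4) bound the error of probabilistic graph-based pointwise smoothness (PGP) through the *smallest number of labels collected at a labeled point*. Their bound gives no convergence when points are labeled only once. This paper replaces it, in three sections: 1) *Technical Proofs:* upper and minimax lower bounds in terms of the *total* number of labels, valid on every graph with absolute constants (the main result is Proposition 3, made explicit in Proposition 5); 2) *Additional Discussion:* a correction to the earlier bound, and related work; 3) *Additional Examples:* the resulting rates on concrete graphs.

## 1 Technical Proofs

Let $W$ be the symmetric nonnegative weight matrix of a connected graph on a set $\mathcal X$ of $n\ge2$ points. Scale $W$ so that the degrees $p_a=\sum_bW_{ab}$ sum to 1. Put $P_{ab}=W_{ab}/p_a$ and $\beta=1-\alpha$, where $\alpha\in(0,1)$ is the PGP parameter.

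As in the PGP model, points are drawn i.i.d. from $p$. There are $\ell\ge4$ labeled samples $(X_j,Y_j)$ and $u$ unlabeled ones. Fix a class $y$ with $p(y)>0$, and let $q_a=p(y|a)$. Let $m_a$ count the labeled samples at $a$, let $L=\{a:m_a\ge1\}$, and let $\hat q_a$ be the fraction of the labels at $a$ that equal $y$.

We write $\|\cdot\|_1$ for the usual norm of a vector. For functions, $|\cdot|_r$ is the norm of $L^r(p)$, and $\langle\phi,\zeta\rangle=\sum_ap_a\phi_a\zeta_a$. The letters $c,C$ denote positive absolute constants that may change between lines.

### 1.1 Solution as a Random Walk

The PGP solution $\pi_y$ is the distribution satisfying
$$\pi_{ya}\propto p_aq_a\quad(a\in L),\qquad \pi_{ya}=\beta\sum_b\pi_{yb}P_{ba}\quad(a\notin L).\tag{1}$$
The PGP estimator $\hat\pi_y$ solves Eq. 1 with $\hat q$ in place of $q$, on the subgraph induced by the sampled points. If the data on $L$ all vanish, the solution may be any distribution.

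For the walk with transition matrix $P$, let $\tau_a\ge0$ be the hitting time of $a$, and let $R_a$ be the set visited strictly before $\tau_a$. Define
$$H_L(x,a)=\mathbf 1\{a\in L\}\,\mathbb E_x\big[\beta^{\tau_a}\mathbf 1\{L\cap R_a=\emptyset\}\big],\qquad f=H_Lq,\qquad \hat f=H_L\hat q.\tag{2}$$
Then $f$ is the unique function with $f=q$ on $L$ and $f=\beta Pf$ elsewhere. By symmetry of $W$, we have $\pi_{ya}=p_af(a)/\langle1,f\rangle$.

DEFINITION 1 (RANGE KERNEL AND SAMPLING NORM): For $t>0$, let
$$g_t^x(a)=\min(t,1/p_a)\,\mathbb E_x\big[\beta^{\tau_a}e^{-tp(R_a)}\big],\qquad |\phi|_*=\min_{\phi=\phi'+\phi''}\big(|\phi'|_1+\ell^{-1/2}|\phi''|_2\big).$$
Also let $\bar g_t=\sum_xp_xg_t^x$ and $A_t=\sum_xp_x|g_t^x|_*$. ■

These quantities are deterministic. By duality,
$$|\phi|_*=\max\{\langle\phi,\zeta\rangle:|\zeta|_\infty\le1,\ \ell|\zeta|_2^2\le1\}.\tag{3}$$
In particular, the norm is monotone on nonnegative functions, and $\ell^{-1/2}|\phi|_1\le|\phi|_*\le\ell^{-1/2}|\phi|_2$.

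### 1.2 Pointwise Upper Bound

PROPOSITION 1 (POINTWISE ERROR): For all $x$ and $q$,
$$\mathbb E|\hat f(x)-\mathbb Ef(x)|\le8|g^x_{\ell/4}|_*,\qquad \operatorname{Var}\hat f(x)\le16|g^x_{\ell/4}|_2^2/\ell.\tag{4}$$
Eq. 4 also holds with $f$ in place of $\hat f$, and
$$\mathbb E|\hat f(x)-f(x)|\le16|g^x_{\ell/4}|_*,\qquad \mathbb E(\hat f(x)-f(x))^2\le16|g^x_{\ell/4}|_2^2/\ell.\tag{5}$$
The same statements hold for $\langle1,\hat f\rangle$ and $\langle1,f\rangle$, with $\bar g_{\ell/4}$ in place of $g^x_{\ell/4}$. ■

PROOF: We first write $\hat f(x)$ as an average of nearest-neighbor rules. Draw a walk from $x$ and independent uniform marks $U_j\in[0,1]$, and set
$$z_j=p(R_{X_j})+U_jp_{X_j}.$$
The intervals $[p(R_a),p(R_a)+p_a]$ tile $[0,1]$. Hence, given the walk, the $z_j$ are i.i.d. uniform. The index $j^*$ minimizing $z_j$ is a uniformly chosen sample at the first labeled point visited. Writing $\mathbb E'$ for the average over the walk and marks,
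$$\hat f(x)=\mathbb E'\big[\beta^{\tau_{X_{j^*}}}\mathbf 1\{Y_{j^*}=y\}\big].$$

Let $w_j=\mathbb E'[\beta^{\tau_{X_j}}\mathbf 1\{j^*=j\}]$. Let $\Delta_j$ be $\hat f(x)$ minus its value with sample $j$ deleted. The two integrands agree unless $j^*=j$, in which case both lie in $[0,\beta^{\tau_{X_j}}]$. Thus $|\Delta_j|\le w_j$.

Next, take a second independent walk with its own marks, indicated by primes. With $g=g^x_{\ell/4}$ and $X_1=a$ fixed,
$$\begin{aligned}\mathbb E[w_1^2\mid X_1=a]&\overset1=\mathbb E\big[\beta^{\tau_a+\tau_a'}\mathbf 1\{z_j>z_1,\ z_j'>z_1'\ \ \forall j\ge2\}\big]\\&\overset2\le\big(\mathbb E[\beta^{\tau_a}e^{-(\ell-1)z_1/2}]\big)^2\\&\overset3\le(4g(a)/\ell)^2.\end{aligned}\tag{6}$$
For step 2, condition on both walks and both marks of sample 1. The events indexed by $j\ge2$ are then independent, each with probability at most $\min(1-z_1,1-z_1')\le e^{-(z_1+z_1')/2}$. Step 3 uses $(\ell-1)/2\ge\ell/4$ and $\mathbb Ee^{-vU_1}\le\min(1,1/v)$.

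Let $\mathbb E_j$ condition on the first $j$ samples. Since the value with sample $j$ deleted does not depend on that sample,
$$\hat f(x)-\mathbb E\hat f(x)=\sum_j(\mathbb E_j-\mathbb E_{j-1})\Delta_j.$$
Given $g=g'+g''$, split $\Delta_j$ by multiplying it by $g'(X_j)/g(X_j)$ and by $g''(X_j)/g(X_j)$. By Eq. 6, the first resulting sum has expected absolute value at most $8|g'|_1$. By Eq. 6 and orthogonality of martingale differences, the second has second moment at most $16|g''|_2^2/\ell$.

Finally, $f$ is the conditional expectation of $\hat f$ given $X_1,\dots,X_\ell$. This gives Eq. 4, its version for $f$ by Jensen's inequality, and Eq. 5. Starting the walks from $p$ proves the last statement. ■

### 1.3 Pointwise Lower Bound

Let $\mathcal Q=[1/4,3/4]^{\mathcal X}$. In the lower bounds there are two classes, and an estimator may use $W$, $\alpha$ and all samples.

PROPOSITION 2 (POINTWISE OPTIMALITY): For every $x$ and every estimator $\tilde f$,
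$$\sup_{q\in\mathcal Q}\mathbb E|\tilde f(x)-f(x)|\ge c|g^x_{2\ell}|_*,\qquad \sup_{q\in\mathcal Q}\mathbb E(\tilde f(x)-f(x))^2\ge c|g^x_{2\ell}|_2^2/\ell.\qquad■$$

The lower bound for $\ell$ labels and the upper bound for $8\ell$ labels therefore agree up to an absolute constant, at every point of every graph.

PROOF: *(a) Truncation.* Let $g=g^x_{2\ell}$. Define $h=h^x$ in the same way, with the expectation restricted to $p(R_a)\le1/2$. Let $\sigma$ be the first time at which the visited set has mass above $1/2$. Then $g-h\le2\ell e^{-\ell}\mathbb E_x\beta^\sigma$. On the other hand, telescoping gives
$$|g|_1\ge\mathbb E_x\Big[\beta^\sigma\sum_{a:\tau_a\le\sigma}(1-e^{-2\ell p_a})e^{-2\ell p(R_a)}\Big]\ge(1-e^{-\ell})\,\mathbb E_x\beta^\sigma.$$
Since $2\ell/(e^\ell-1)\le\ell^{-1/2}\le1/2$,
$$g\le h+\ell^{-1/2}|g|_1,\qquad\text{and so}\qquad|g|_*\le2|h|_*,\quad|g|_2\le2|h|_2.\tag{7}$$

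*(b) Influence of the labeled points.* Put $n_a=\max(1,\ell p_a)$ and $G=\{a:1\le m_a\le12n_a\}$. For $\zeta\ge0$ feasible in Eq. 3, define
$$\Lambda=\Big(\sum_{a\in G}H_L(x,a)^2/n_a\Big)^{1/2},\qquad \Xi=\sum_{a\in L}n_a\zeta_a^2.$$
Fix $a$ and a set $R\not\ni a$ with $p(R)\le1/2$. Given $L\cap R=\emptyset$, the samples are i.i.d. with a law between $p$ and $2p$ outside $R$. The event $\mathcal E=\{a\in L,\ L\cap R=\emptyset\}$ thus satisfies
$$\Pr(\mathcal E)\ge(1-p(R))^\ell(1-e^{-\ell p_a})\ge\tfrac14\min(1,2\ell p_a)\,e^{-2\ell p(R)}.$$

Conditioning on the first sample that lands at $a$ gives $\mathbb E[m_a|\mathcal E]\le1+2\ell p_a\le3n_a$. For $b\ne a$, the conditional mean of $m_b$ given $m_a$ is nonincreasing in $m_a$, so $\mathbb E[m_b|\mathcal E]\le2\ell p_b$. Now $n_b\mathbf 1\{b\in L\}$ is at most $\ell p_b$ if $\ell p_b\ge1$, and at most $m_b$ otherwise. Together with $n_a\le1+\ell p_a$, this yields
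$$\mathbb E[\Xi|\mathcal E]\le1+2\ell|\zeta|_2^2\le3.$$
By Markov's inequality, $\Pr(a\in G,\ \Xi\le12\mid\mathcal E)\ge1/2$. Taking $R=R_a$ and averaging over the walk,
$$\mathbb EH_L(x,a)\ge\tfrac14p_ah(a),\qquad\mathbb E\big[H_L(x,a)\mathbf 1\{a\in G,\ \Xi\le12\}\big]\ge\tfrac18p_ah(a).\tag{8}$$

Multiply the second inequality by $\zeta_a$ and sum over $a$. Cauchy–Schwarz gives $\langle h,\zeta\rangle\le8\sqrt{12}\,\mathbb E\Lambda$.

Alternatively, drop the condition on $\Xi$, multiply by $h(a)$ and sum. As $n_a\Pr(a\in L)\le\ell p_a$, Cauchy–Schwarz gives $|h|_2^2\le8(\mathbb E\Lambda^2)^{1/2}(\ell|h|_2^2)^{1/2}$. With Eq. 3 and 7,
$$\mathbb E\Lambda\ge c|g|_*,\qquad\mathbb E\Lambda^2\ge c|g|_2^2/\ell.\tag{9}$$

*(c) A hard prior.* Following Assouad's method (see Tsybakov, 2009), let $q_a=\frac12+\varepsilon_a/\sqrt{192n_a}$ with independent uniform signs $\varepsilon_a$. Condition on the sample locations. For $a\in G$, the two possible laws of the labels at $a$ have squared Hellinger affinity $(1-1/(48n_a))^{m_a}\ge3/4$. Their total variation distance is therefore at most $\sqrt{1-3/4}=1/2$.

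Consequently, each law is an equal mixture of a common law and a remainder. Call $a\in G$ *hidden* if its labels come from the common law. This happens with probability $1/2$, independently of the signs. Reveal the hidden set and all other signs to the estimator. The hidden signs remain independent and uniform.

Write $q=q^\circ+d$, where $d$ collects the terms with hidden signs. Since $q^\circ$ is known and $d$ is symmetric, every estimator has average absolute error at least $\mathbb E|H_Ld(x)|$. Its average squared error is at least $\mathbb E(H_Ld(x))^2=\mathbb E\Lambda^2/384$.

Khintchine's inequality states that $\mathbb E|\sum_a\varepsilon_av_a|\ge(\frac12\sum_av_a^2)^{1/2}$ (Szarek, 1976). Apply it, and then Jensen's inequality over the hidden set, to obtain
$$\mathbb E|H_Ld(x)|\ge c\,\mathbb E\Lambda.\tag{10}$$
Both claims now follow from Eq. 9. ■

### 1.4 Error Analysis

Let $N=\mathbb E\langle1,f\rangle$ be the expected normalizer, and let $M=\mathbb E\langle1,H_L1\rangle$ be its value for $q\equiv1$.

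PROPOSITION 3 (ERROR): The following hold for every graph and every $\alpha\in(0,1)$.

(a) For every $q$,
$$\mathbb E\|\hat\pi_y-\pi_y\|_1\le\delta+\frac{32A_{\ell/4}}N,\tag{11}$$
where
$$\delta=\min\Big\{2\sum_a(1-p_a)^{\ell+u},\ \frac8{\alpha N}\sum_ap_a(1-p_a)^{\ell+u}\Big\}.$$
If the whole graph is given, $\delta$ can be omitted.

(b) For every estimator $\tilde\pi$,
$$\sup_{q\in\mathcal Q}\mathbb E\|\tilde\pi-\pi_y\|_1\ge\frac{cA_{2\ell}-C|\bar g_{\ell/4}|_*}M.\tag{12}$$
On $\mathcal Q$, the denominators satisfy $M/4\le N\le M$. ■

The subtracted term in Eq. 12 accounts for fluctuations of the total mass, which normalization cancels. Proposition 5 shows that its contribution is $O(\ell^{-1/2})$ on graphs of bounded heterogeneity.

PROOF: (a) For nonnegative vectors $v,\bar v$, the triangle inequality gives
$$\Big\|\frac v{\|v\|_1}-\frac{\bar v}{\|\bar v\|_1}\Big\|_1\le\frac{2\|v-\bar v\|_1}{\|\bar v\|_1}.\tag{13}$$
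For $v=0$ this holds with any distribution as the first term. Take $\bar v_a=p_a\mathbb Ef(a)$, which has mass $N$. Apply Eq. 13 to $(p_af(a))_a$ and to $(p_a\hat f(a))_a$. By Proposition 1, each distance has expectation at most $16A_{\ell/4}/N$. This settles the case of a known graph.

Let $V$ be the set of unsampled points. The estimator uses the whole graph unless $V\neq\emptyset$, so a union bound gives the first choice of $\delta$.

For the second choice we use the standard PageRank perturbation argument (Ng et al., 2001). The row vector $v_a=p_a\hat f(a)$ solves $v=v_0+vQ$, where $v_0=(p_a\hat q_a\mathbf 1\{a\in L\})_a$ and $Q=\beta P\operatorname{diag}(\mathbf 1_{L^c})$. Let primes denote the same objects on the induced subgraph, without rescaling its weights. Missing or isolated points get zero rows.

The total degree lost outside $V$ is at most $p(V)$. For $a\notin V$, we have $p_a\|P_{a\cdot}-P'_{a\cdot}\|_1\le2(p_a-p_a')$. Since $v\le p$, it follows that $\|v_0-v_0'\|_1\le p(V)$ and $\|v(Q-Q')\|_1\le3p(V)$. Moreover,
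$$v-v'=v_0-v_0'+v(Q-Q')+(v-v')Q',$$
and the row sums of $Q'$ are at most $\beta$. Hence $\|v-v'\|_1\le4p(V)/\alpha$. Applying Eq. 13 to $v'$ instead of $v$ adds at most $8\,\mathbb Ep(V)/(\alpha N)$.

(b) Use the prior and the decomposition $q=q^\circ+d$ from Proposition 2. Put
$$N^\circ=\langle1,H_Lq^\circ\rangle,\quad\omega=\langle1,H_Ld\rangle,\quad\Omega=|H_Ld|_1-|\omega|,\quad M_L=\langle1,H_L1\rangle.$$
Then $|\omega|<N^\circ\le M_L$ and $0\le\Omega\le M_L$. The solutions $\pi^\pm$ for $q^\circ\pm d$ satisfy
$$\tfrac12\|\pi^+-\pi^-\|_1\overset1=\frac{|N^\circ H_Ld-\omega H_Lq^\circ|_1}{(N^\circ)^2-\omega^2}\overset2\ge\frac\Omega{M_L}\overset3\ge\frac{\Omega-|M_L-M|}M.\tag{14}$$
Step 2 is the triangle inequality together with $N^\circ\le M_L$. Step 3 uses $\Omega\le M_L$.

By symmetry of $d$, the average error of any estimator is at least the expectation of the left side. It remains to bound three expectations.

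- Eq. 9 and 10 give $\mathbb E|H_Ld|_1\ge cA_{2\ell}$.
- By the same symmetry, $\mathbb E|\omega|$ is at most the average error of any estimator of $\langle1,f\rangle$. Choosing $\langle1,\hat f\rangle$ gives $\mathbb E|\omega|\le16|\bar g_{\ell/4}|_*$.
- Proposition 1 with $q\equiv1$ gives $\mathbb E|M_L-M|\le8|\bar g_{\ell/4}|_*$.

Substitution yields Eq. 12. ■

### 1.5 Calibrated Absorption

The kernel $g_t$ involves the entire history of the walk. We now compare it, entry by entry, with matrix inverses.

For $\gamma\in[0,1]^{\mathcal X}$, consider a partially absorbing walk (Wu et al., 2012). At each visit to $a$, including time 0, it is absorbed with probability $\gamma_a$. If not absorbed, it is killed with probability $\alpha$, and otherwise it moves according to $P$. With $\Gamma=\operatorname{diag}(\gamma)$, its absorption matrix is
$$K_\gamma=B_\gamma^{-1}\Gamma,\qquad B_\gamma=I-\beta(I-\Gamma)P.$$
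Note that $K_{\mathbf 1_S}=H_S$. Let $\varrho_a(\gamma)$ be the probability of returning to $a$ after escaping absorption there. Put $\eta=\min_a(1-\varrho_a(0))\ge\alpha$.

PROPOSITION 4 (COMPARISON): For $t>0$, let $r_a=\min(1,tp_a)$.

(a) There are vectors $\gamma(t)$, nondecreasing in $t$ and invariant under automorphisms of the graph, such that
$$K_{\gamma(t)}(a,a)=r_a,\qquad\eta r_a\le\gamma_a(t)\le r_a\qquad\forall a.$$

(b) Put $k_t^x(a)=K_{\gamma(t)}(x,a)/p_a$. On every graph, for all $x$ and $a$,
$$e^{-1}k_t^x(a)\le g_t^x(a)\le e\sum_{j\ge1}j^2e^{-j}k^x_{t/j}(a).\qquad■\tag{15}$$

PROOF: (a) Summing over returns gives $K_\gamma(a,a)=\gamma_a/(1-(1-\gamma_a)\varrho_a(\gamma))$. The required equation is therefore
$$\gamma_a=\frac{r_a(1-\varrho_a(\gamma))}{1-r_a\varrho_a(\gamma)}.$$
The right side is continuous, is nondecreasing in $\gamma$ and in $r_a$, and lies in $[\eta r_a,r_a]$. Its iterates from 0 increase to a fixed point, which we take as $\gamma(t)$. Monotonicity in $t$ and invariance hold for every iterate, and hence for the limit.

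(b) We first recall a known determinantal identity (Avena & Gaudillière, 2018; Pilavcı et al., 2021), with a short derivation. Row $a$ of $B_\gamma$ and of $\Gamma$ is affine in $\gamma_a$ and depends on no other coordinate. By Cramer's rule, $\det B_\gamma$ and $(\det B_\gamma)K_\gamma$ are multi-affine in $\gamma$. Interpolating from the corners of the cube shows that
$$\Pr(S)=\frac{\det B_{\mathbf 1_S}}{\det B_\gamma}\prod_{a\in S}\gamma_a\prod_{a\notin S}(1-\gamma_a)$$
sums to 1, and that $K_\gamma=\mathbb EH_S$. The determinants are positive because $\beta<1$. Thus
$$K_\gamma(x,a)=\mathbb E_x\big[\beta^{\tau_a}\Pr(a\in S,\ S\cap R_a=\emptyset\mid R_a)\big].\tag{16}$$
Expanding by rows also gives $\mathbb E\prod_{a\in S}z_a=\det(I+K_\gamma\operatorname{diag}(z-1))$. Hence $\Pr(R\subseteq S)$ is the principal minor of $K_\gamma$ on $R$.

Suppose first that $0<\gamma<1$, and write $r_a=K_\gamma(a,a)$. With $D=\operatorname{diag}(p_a\gamma_a/(1-\gamma_a))$, the matrix
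$$J=D^{1/2}K_\gamma D^{-1/2}=D^{1/2}(\operatorname{diag}(p)-\beta W+D)^{-1}D^{1/2}$$
has the same principal minors as $K_\gamma$. It is symmetric, with $0\preceq J\preceq I$.

Given $a\in S$, inclusion probabilities of sets avoiding $a$ are the principal minors of the Schur complement $J'=J-J_{\cdot a}J_{a\cdot}/r_a$. Here $0\preceq J'\preceq I$ and $\sum_bJ_{ab}^2\le r_a$. So for $R\not\ni a$, the trace of the submatrix $J'_R$ lies between $r(R)-1$ and $r(R)$, where $r(R)=\sum_{b\in R}r_b$.

By inclusion–exclusion, $\Pr(S\cap R=\emptyset\mid a\in S)=\det(I-J'_R)$. The eigenvalues of $J'_R$ lie in $[0,1]$, so this determinant lies between $1-\operatorname{tr}J'_R$ and $e^{-\operatorname{tr}J'_R}$. Therefore
$$r_a(1-r(R))_+\le\Pr(a\in S,\ S\cap R=\emptyset)\le r_ae^{1-r(R)}.\tag{17}$$
By continuity, Eq. 17 extends to $0<\gamma\le1$.

Now take $\gamma=\gamma(t)$. Either $r(R)=tp(R)$, or $R$ contains a point with $tp_b>1$. Such a point has $\gamma_b=1$ and belongs to $S$ almost surely. In both cases Eq. 17 holds with $tp(R)$ in place of $r(R)$. Substituting into Eq. 16,
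$$\min(t,1/p_a)\,\mathbb E_x\big[\beta^{\tau_a}(1-tp(R_a))_+\big]\le k_t^x(a)\le e\,g_t^x(a).\tag{18}$$
This gives the first inequality of Eq. 15. For the second, note that for $v\ge0$,
$$e^{-v}=\int_0^\infty(s-v)_+e^{-s}ds\le\sum_{j\ge1}je^{1-j}(1-v/j)_+.$$
Take $v=tp(R_a)$, use $\min(t,1/p_a)\le j\min(t/j,1/p_a)$, and apply Eq. 18 at $t/j$. ■

### 1.6 Explicit Rates

Define the *heterogeneity* $\kappa=\sup_{0<t\le2\ell}\gamma_{\max}(t)/\gamma_{\min}(t)$. By Proposition 4(a), $\kappa=1$ on vertex-transitive graphs, and in general
$$\kappa\le\frac{p_{\max}}{\eta\,p_{\min}}\le\frac{p_{\max}}{\alpha\,p_{\min}}.\tag{19}$$
Write $k^x=k^x_{2\ell}$, and put
$$\mu=\min(1,\gamma_{\max}(2\ell)/\alpha),\qquad\Phi=\mu^{-1}\sum_xp_x|k^x|_*.$$

PROPOSITION 5 (EXPLICIT RATES):

(a) For estimating $f(x)$, both the minimax absolute error over $\mathcal Q$ and the worst-case absolute error of $\hat f(x)$ lie between $c|k^x|_*$ and $C\sqrt\kappa\,|k^x|_*$. The corresponding squared errors lie between $c|k^x|_2^2/\ell$ and $C\kappa|k^x|_2^2/\ell$.

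(b) For the normalized solution,
$$\mathbb E\|\hat\pi_y-\pi_y\|_1\le\delta+\frac{C\kappa^{3/2}\Phi}{p(y)},\qquad\inf_{\tilde\pi}\sup_{q\in\mathcal Q}\mathbb E\|\tilde\pi-\pi_y\|_1\ge c\Phi-\frac{C\kappa}{\sqrt\ell}.\tag{20}$$

(c) Let $\nu_1,\dots,\nu_n$ be the eigenvalues of $P$, and let $s=\min(1,\max(\alpha,2\ell/n))$. For every integer $T\ge0$,
$$\Phi\le\kappa\Bigg(sT+\sqrt{\frac1\ell\sum_i\frac{s^2\nu_i^{2T}}{(1-(1-s)\nu_i)^2}}\Bigg).\qquad■\tag{21}$$

PROOF: Let $\bar k_t=\sum_xp_xk_t^x$. Expand $K_\gamma=\sum_{i\ge0}(\beta(I-\Gamma)P)^i\Gamma$ and use $pP=p$ to obtain
$$\frac{\gamma_{\min}(t)}{\alpha+\gamma_{\max}(t)}\le\bar k_t\le\frac{\gamma_{\max}(t)}{\max(\alpha,\gamma_{\min}(t))}.$$
The same expansion bounds each row sum of $K_\gamma$ by $\gamma_{\max}/\alpha$. Hence, for $t\le2\ell$,
$$\bar k_{2\ell}\ge\frac\mu{2\kappa},\qquad\bar k_t\le\kappa\mu,\qquad|k_t^x|_1\le\mu.\tag{22}$$

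(a) Couple the walks with rates $\gamma(t)\le\gamma(2\ell)$. When the walk with larger rates is absorbed, the other is absorbed there too, is killed, or takes a step and starts afresh. Thus, entrywise,
$$K_{\gamma(t)}\le K_{\gamma(2\ell)}(I+PK_{\gamma(t)}).$$
Acting on densities relative to $p$, the kernel $PK_{\gamma(t)}$ has $L^1$ norm at most 1. Its $L^\infty$ norm is $\max_a\bar k_t(a)\le\kappa$. By Riesz–Thorin interpolation, its $L^2$ norm is at most $\sqrt\kappa$.

So $|k_t^x|\le2\sqrt\kappa\,|k^x|$ in both norms $|\cdot|_*$ and $|\cdot|_2$. In these norms, Eq. 15 gives
$$|g^x_{2\ell}|\ge|k^x|/e,\qquad|g_t^x|\le C\sqrt\kappa\,|k^x|\quad(t\le2\ell).\tag{23}$$
Now apply Propositions 1 and 2.

(b) Let $N'=\langle\bar g_{2\ell},q\rangle$. Eq. 15 and 22 give $N'\ge\mu\,p(y)/(2e\kappa)$, and Eq. 7 and 8 give $4N\ge N'-A_{2\ell}$.

If $A_{2\ell}\le N'/2$, then $N\ge N'/8$ and we use Eq. 11. Otherwise the error is trivially at most $2\le4A_{2\ell}/N'$. In either case the upper bound follows from $A_t\le C\sqrt\kappa\,\mu\Phi$, which is Eq. 23.

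For the lower bound, Eq. 6 gives
$$\mathbb EH_L(x,a)=\ell p_a\,\mathbb E[w_1\mid X_1=a]\le4p_ag^x_{\ell/4}(a).$$
By Eq. 15 and 22, we get $M\le C\mu$ and $|\bar g_{\ell/4}|_*\le C\kappa\mu/\sqrt\ell$. Also $A_{2\ell}\ge\mu\Phi/e$. Substitute these into Eq. 12. If the resulting numerator is negative, the claim is trivial.

(c) Let $s'=\max(\alpha,\gamma_{\min}(2\ell))\le s$. Entrywise,
$$K_{\gamma(2\ell)}\le\kappa\mu\sum_{i\ge0}s'(1-s')^iP^i.$$
The first $T$ terms of the sum have total row mass at most $s'T$, and we assign them to the $L^1$ part of the norm. The remainder $E$ is reversible with respect to $p$, so
$$\sum_{x,a}\frac{p_xE(x,a)^2}{p_a}=\operatorname{tr}E^2\le\sum_i\frac{(s')^2\nu_i^{2T}}{(1-(1-s')\nu_i)^2}.$$
Each summand is nondecreasing in $s'$. Jensen's inequality over $x$ gives Eq. 21. ■

## 2 Additional Discussion

Proposition 4 of Fang et al. (2014) states the bound
$$O\big((1-p_{\min})^u\big)+O\big(\exp(-2\epsilon^2\lambda_2m_{\min})\big).$$
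Here $m_{\min}$ and $\lambda_2$ are the minima of $m_a$ and $q_a^2$ over labeled points with $q_a>0$, and $\epsilon\in(0,1)$ is fixed.

The exponential label term is not correct as stated. Take two points joined by an edge, with $q\equiv1/2$ and $m$ labels each. Then $\|\hat\pi_y-\pi_y\|_1\ge|\hat q_1-\hat q_2|/2$, whose mean is at least $1/(4\sqrt m)$ by Khintchine's inequality. The cause is that Eq. 23 of their supplement discards an additive term, which for small $\epsilon$ is of order $\epsilon$ times a condition number. Restoring it and optimizing $\epsilon$ gives the rate $m_{\min}^{-1/2}$, up to logarithms and problem-dependent factors.

Proposition 3 recovers this rate without a condition number. Since $\min(1,v)\le2(1-e^{-v})$, the mass $|g_t^x|_1$ is at most twice the discounted probability of hitting a Poisson sample of intensity $tp$. For $t\le\ell$, the set $L$ is at least as likely as that sample to meet any given set. Thus $\sum_xp_x|g^x_{\ell/4}|_1\le2M$. The label term of Eq. 11 is then at most $64(M/N)/\sqrt{\ell p_{\min}}$, where $\ell p_{\min}$ is the smallest expected multiplicity.

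The main gain is that Eq. 11 can be small when $m_{\min}=1$. In addition, $\delta\le8n/(e\alpha N(\ell+u))$, so the data term no longer requires every rare point to be sampled.

As $\alpha\to0$, the function $\hat f$ becomes the harmonic solution of Zhu et al. (2003), and our constants are uniform in this limit. For that method, Du et al. (2019) prove consistency with noisy labels on kernel graphs when unlabeled points are much scarcer than labeled ones. Calder et al. (2020) obtain rates at low labeling rates on random geometric graphs. They assume noiseless labels and suggest label noise as an extension. Both works compare with a continuum target. We keep the target of Fang et al., namely the noiseless solution for the same labeled locations, and do not address its bias relative to $p(y|x)$.

The calibration in Proposition 4 is a point-by-point version of the self-consistent equation of ridgeless regression. Bartlett et al. (2020) give two-sided variance bounds for independent sub-Gaussian features. Misiakiewicz & Saeed (2024) obtain deterministic equivalents under concentration assumptions on the features. The general upper bound of Barzilai & Shamir (2024) involves the conditioning of the tail of the Gram matrix. Exact resolvent formulas are known when the sample itself is determinantal (Dereziński et al., 2020; Pilavcı et al., 2021).

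Two further ingredients are classical. Survival among independent traps is expressed through the range of the walk (see Athreya et al., 2017), and $L^1+L^2$ norms govern sums of independent variables (Johnson & Schechtman, 1989). To our knowledge, the two-sided bounds on arbitrary graphs and the entrywise comparison in Eq. 15 are new.

## 3 Additional Examples

We evaluate the bounds on three families of graphs.

### 3.1 Gaussian graphs

Take the weights of Fang et al., $W_{ab}\propto\exp(-\|a-b\|^2/2\sigma^2)$ for $a\ne b$, on any point set in any dimension. Let $w=\exp(-\operatorname{diam}(\mathcal X)^2/2\sigma^2)$, and suppose $\alpha\ge1/n$.

Then $p_{\max}/p_{\min}\le1/w$ and $P_{ab}\le2/(nw)$, so $\operatorname{tr}P^2\le2/w$. Moreover,
$$\frac1{1-\varrho_a(0)}=\sum_{i\ge0}\beta^iP^i(a,a)\le1+\frac2{nw\alpha}\le\frac3w.$$
Eq. 19 gives $\kappa\le3/w^2$. Taking $T=1$ in Eq. 21 yields
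$$\mathbb E\|\hat\pi_y-\pi_y\|_1\le2ne^{-wu/n}+\frac{C_w}{p(y)}\Big(\alpha+\frac\ell n+\frac1{\sqrt\ell}\Big),$$
where $C_w$ depends only on $w$. By contrast, $m_{\min}=1$ with probability at least $1-\ell/(nw)$ when $q$ is positive. So for $\ell\ll n$ the earlier bound does not decay at all.

The terms $\alpha$ and $\ell/n$ are necessary. For $\ell\le wn/2$, choosing $\zeta=\mathbf 1_{\{x\}}$ in Eq. 3 gives $|k^x|_*\ge2\ell p_x$. Since $\mu\le\min(1,2\ell p_{\max}/\alpha)$, Eq. 20 bounds the minimax error below by $c_w(\alpha+\ell/n)-C_w/\sqrt\ell$.

### 3.2 Vertex-transitive graphs

Here $\gamma(2\ell)$ is a constant $\gamma$. For $2\ell\le n$, the matrix $K=\gamma(I-\beta(1-\gamma)P)^{-1}$ satisfies $\operatorname{tr}K=2\ell$. By Proposition 5(a), the pointwise minimax squared error is of order
$$\operatorname{tr}(K^2)/\ell$$
with absolute constants, and $\hat f$ attains it.

For the nearest-neighbor $d$-dimensional torus with equal sides, let $\alpha\to0$ and $\rho=\ell/n\le1/4$. The eigenvalues of $K$ are comparable to $\gamma/(\gamma+\|\xi\|^2)$ at the Fourier frequencies $\xi$. With constants depending on $d$,
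$$\operatorname{tr}K^j\asymp1+n\int_{[-\pi,\pi]^d}\Big(\frac\gamma{\gamma+\|\xi\|^2}\Big)^jd\xi,\qquad j=1,2.$$
Eliminating $\gamma$ gives the following orders for the squared error.

| $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|
| $1$ | $\ell^{-1}+1/\log(1/\rho)$ | $\ell^{-1}+\sqrt\rho$ | $\ell^{-1}+\rho\log(1/\rho)$ | $\ell^{-1}+\rho$ |

### 3.3 Effect of heterogeneity

Propositions 1–4 do not involve $\kappa$, but it cannot be removed from Proposition 5(a). Take points $x,a,a'$ and $b_i,b_i'$ for $1\le i\le r$. Before scaling, give weight 1 to the edges $aa'$ and $b_ib_i'$, weight $\epsilon$ to each $ab_i$, and weight $\epsilon^2$ to each $xb_i$. Set $\alpha=\epsilon^2$ and $\ell=2r+2$, and let $\epsilon\to0$.

Every point except $x$ has mass tending to $1/\ell$, so its calibrated absorption probability at $t=2\ell$ is 1. The absorption law from $x$ tends to the uniform law on the $b_i$. Hence $|k^x|_*\le2/\sqrt\ell+o(1)$.

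The ordinary walk, however, reaches $a$ after visiting only $x$ and one pair $b_i,b_i'$, with probability and discount both tending to 1. Thus $g^x_{2\ell}(a)\to\ell e^{-4}$, and Eq. 3 gives $|g^x_{2\ell}|_*\ge c$. By Proposition 2, the minimax error at $x$ stays bounded away from zero. The single resolvent underestimates it by a factor of order $\sqrt\ell$, whereas the range kernel gives the correct order.
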